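# Threshold and rate of convergence of inexact GMRES with unbiased random errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze GMRES for $Ax=b$ when every matrix-vector product carries a random error and all other operations are exact. The errors need only have conditional mean zero and conditional covariance at most a fixed matrix $\Sigma$. Suppose that $\theta_0=\|A^{-1}\Sigma^{1/2}\|_F<1$. With probability at least $1-\theta_0^2-\delta$, the computed residual then obeys a bound of pseudospectral type for the set where $\|(zI-A)^{-1}\Sigma^{1/2}\|_F\ge1$. If the field of values also excludes the origin, the errors cost only a radial dilation of that field by $(1\pm\theta_0)^2$ and a factor polynomial in the iteration count, whatever the dimension. Conversely, for Gaussian errors spread over sufficiently many directions relative to the iteration count, the pseudospectral rate is exact, and the computed residual stagnates if $\theta_0>1$. We also bound the attainable accuracy and derive tolerances for linear systems arising from inverse problems.

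**Keywords:** Krylov methods, inexact matrix products, random errors, pseudospectra, field of values.

## 1 Introduction and motivation

Data assimilation and other regularized inverse problems lead to linear systems

$$Ax=b,\qquad A=\gamma I_n+K^TL, \tag{1.1}$$

in which $K$ and $L$ are $m\times n$ with $m\ll n$. The products by $K^T$ and $L$ dominate the cost, and one would like to compute them as crudely as possible. Gratton, Toint and Tshimanga Ilunga (2009) designed range-space Krylov solvers for (1.1) and bounded their residuals under two worst-case models for the errors in these products. They observed that such estimates ignore the randomness of actual errors and are often pessimistic. This raises the question studied here, for (1.1) and for general nonsingular systems: how large may random errors be before GMRES stops converging, and how fast does it converge below that level?

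The classical theory of inexact Krylov methods (Simoncini and Szyld, 2003, van den Eshof and Sleijpen, 2004) mainly bounds the gap between the true residual and the residual computed by the algorithm. Guarantees that the computed residual converges treat the errors as a perturbation of $A$ smaller than its least singular value (Giraud, Gratton and Langou, 2007, Sifuentes, Embree and Morgan, 2013). For random perturbations, Shah, Srivastava and Zeng (2026) give bounds in terms of the ordinary pseudospectrum. Chen, Greenbaum and Trogdon (2025) obtain the limiting convergence curve for a Gaussian perturbation of the identity.

We show that, for unbiased errors of covariance at most $\Sigma$, the relevant objects are

$$\theta(z)=\|(zI-A)^{-1}\Sigma^{1/2}\|_F,\qquad \theta_0=\theta(0),\qquad \Omega=\sigma(A)\cup\{z:\theta(z)\ge1\}, \tag{1.2}$$

where $\sigma(A)$ is the spectrum and $\|\cdot\|_F$ the Frobenius norm. When $\theta_0<1$, the contour bound of Trefethen (1990) extends to inexact GMRES for contours outside $\Omega$. Neither independence of the errors nor any moment beyond the second is needed.

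If the field of values excludes the origin, the number $\theta_0$ alone describes the effect of the errors on the bound. For instance, let $A$ be Hermitian positive definite with condition number $\kappa$, and let $\theta_0<1$. With probability at least $1-\theta_0^2-\delta$, the computed residual $q_k$ satisfies

$$\frac{\|q_k\|}{\|b\|}\le\frac{C\,k^3}{\delta^{3/2}(1-\theta_0)}\left(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\right)^{k},\qquad \tilde\kappa=\kappa\left(\frac{1+\theta_0}{1-\theta_0}\right)^2, \tag{1.3}$$

with $C$ an absolute constant. The errors admitted by the condition $\theta_0<1$ can exceed the worst-case tolerance by a factor of order $\sqrt n$. Moreover, the square-root dependence on $\kappa$ persists for every $\theta_0<1$. Adversarial relative errors of fixed size, by contrast, destroy this dependence for gradient methods (Vasin and Gasnikov, 2026).

We also prove converses for Gaussian errors that are spread over many directions compared with the number of iterations. They show that neither the set $\Omega$ nor the threshold $\theta_0=1$ can be improved in general.

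Several of our tools come from random matrix theory. The set $\Omega$ is known there as the limiting spectrum of large deformed random matrices (Khoruzhenko, 1996, Bordenave and Capitaine, 2016). The use of second moments of characteristic polynomials follows Bordenave, Chafaï and García-Zelada (2022). We combine it with Lindeberg's replacement argument and with a construction that turns a characteristic polynomial into a residual polynomial. The conformal map of Lemma 3.5 extends to non-normal matrices a map studied by Biane (1997) in the Hermitian case.

Section 2 states the algorithm and the error model. Upper bounds are proved in Section 3 and their converses in Section 4. Section 5 contains applications, including (1.1), and Section 6 some open questions.

## 2 Inexact GMRES and a random-error model

Let $A\in\mathbb C^{n\times n}$ be nonsingular, let $b\ne0$ and set $x_*=A^{-1}b$. Real data and real errors are included as a special case. We consider the method of Saad and Schultz (1986) with an error $f_t$ in its $t$-th product.

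> **Algorithm 2.1: inexact GMRES**
>
> 1. Set $\beta=\|b\|$ and $v_1=b/\beta$.
> 2. For $t=1,\dots,k$:
>    - (a) compute $w=Av_t+f_t$;
>    - (b) for $i=1,\dots,t$, set $H_{i,t}=v_i^*w$ and $w\leftarrow w-H_{i,t}v_i$;
>    - (c) set $H_{t+1,t}=\|w\|$; leave the loop if $w=0$, and otherwise set $v_{t+1}=w/H_{t+1,t}$.
> 3. Return $x_k=V_ky_k$, where $V_k=[v_1,\dots,v_k]$ and $y_k$ minimizes $\|\beta e_1-Hy\|$.

If the loop ends early at step $t$, we put $v_j=0$ and $x_j=x_t$ for $j>t$. Define

$$E_k=\sum_{t=1}^kf_tv_t^*,\qquad \tilde A=A+E_k,\qquad q_k=b-\tilde Ax_k .$$

As is well known, Algorithm 2.1 is exact GMRES for $\tilde A$. The residual norm that it computes is therefore

$$\|q_k\|=\min\{\|p(\tilde A)b\|:\ \deg p\le k,\ p(0)=1\}, \tag{2.1}$$

while the true residual is $r_k=b-Ax_k=q_k+E_kx_k$.

Let $\mathcal F_t$ denote the history of the computation up to and including the $t$-th product, and let $\mathbb E_t$ be the corresponding conditional expectation. Thus $v_t$ is $\mathcal F_{t-1}$-measurable. In the *unbiased-error model* we assume that

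$$\mathbb E_{t-1}f_t=0\qquad\text{and}\qquad \mathbb E_{t-1}f_tf_t^*\preceq\Sigma \tag{2.2}$$

for a fixed positive semidefinite matrix $\Sigma$. The law of $f_t$ may depend on the whole past. In particular, (2.2) allows any variable accuracy strategy that respects the cap $\Sigma$.

We write $S=\Sigma^{1/2}$. The *Gaussian model* is the special case $f_t=Sg_t$, where the $g_t$ are independent standard Gaussian vectors, all real or all complex.

Throughout, $R(z)=(zI-A)^{-1}$, $\chi(z)=\det(zI-A)$, and $\theta$, $\theta_0$ and $\Omega$ are given by (1.2). For a compact set $Z\subset\mathbb C$, let

$$\varepsilon_k(Z)=\min\{\max_{z\in Z}|p(z)|:\ \deg p\le k,\ p(0)=1\}.$$

All probability statements concern a fixed $k\ge1$ and a fixed $\delta\in(0,1)$.

Our bounds on $q_k$ also apply to the full orthogonalization method (FOM) run with the same errors. Indeed, the smallest computed FOM residual norm up to step $k$ lies between $\|q_k\|$ and $\sqrt{k+1}\,\|q_k\|$, by the standard relation between the two methods (Cullum and Greenbaum, 1996).

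## 3 Convergence and accuracy with unbiased errors

In this section we assume (2.2). The usual perturbation argument needs $\|R(z)E_k\|<1$ on a contour. That condition is not available, since the norm can be of order $\sqrt k\,\theta(z)$, for example when $\Sigma$ has rank one. We work instead with determinants, whose second moments remain bounded as $k$ grows.

Call a matrix-valued function $\Phi$ on $\mathbb C^{n\times n}$ *rank-one affine* if $f\mapsto\Phi(E+fv^*)$ is complex affine for all $E$ and $v$. Such a function is a polynomial. For fixed $X$, both $\det(I-XE)$ and the adjugate $\operatorname{adj}(I-XE)$ are rank-one affine in $E$.

Let $G$ be an $n\times n$ matrix of independent standard complex Gaussian entries, independent of the computation. Put

$$Q_t=I-V_tV_t^*,\qquad \hat E_t=E_t+SGQ_t,\qquad \check E_t=E_{t-1}+SGQ_t .$$

The matrix $\hat E_t$ completes the errors made so far by Gaussian errors in the unexplored directions. In particular, $\hat E_0=SG$.

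**Lemma 3.1** *If $\Phi$ is rank-one affine and $t\ge1$, then*

$$\mathbb E_{t-1}\|\Phi(\check E_t)\|_F^2\le\mathbb E_{t-1}\|\Phi(\hat E_t)\|_F^2\le\mathbb E_{t-1}\|\Phi(\hat E_{t-1})\|_F^2 \tag{3.1}$$

*and*

$$\|\Phi(E_t)\|_F^2\le\mathbb E_t\|\Phi(\hat E_t)\|_F^2. \tag{3.2}$$

*Consequently $\mathbb E\|\Phi(E_k)\|_F^2\le\mathbb E\|\Phi(SG)\|_F^2$ and $\mathbb E\Phi(E_k)=\mathbb E\Phi(SG)=\Phi(0)$.*

**Proof.** If $v_t=0$, the three matrices in (3.1) coincide. Otherwise, conditionally on $\mathcal F_{t-1}$, the variables $GQ_t$, $Gv_t$ and $f_t$ are independent, and

$$\hat E_t=\check E_t+f_tv_t^*,\qquad \hat E_{t-1}=\check E_t+(SGv_t)v_t^*.$$

Condition also on $GQ_t$, and write the vector of entries of $\Phi(\check E_t+fv_t^*)$ as $a+Jf$. The three second moments in (3.1) become

$$\|a\|^2,\qquad \|a\|^2+\operatorname{tr}\big(J\,\mathbb E_{t-1}[f_tf_t^*]\,J^*\big),\qquad \|a\|^2+\operatorname{tr}(J\Sigma J^*),$$

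and (3.1) follows from (2.2).

Given $\mathcal F_t$, the matrix $SGQ_t$ is a sum of independent centred terms $(SGu)u^*$, where $u$ runs over an orthonormal basis of the range of $Q_t$. Averaging over these terms one at a time gives $\mathbb E_t\Phi(\hat E_t)=\Phi(E_t)$, also for $t=0$. Jensen's inequality yields (3.2).

The bound on $\mathbb E\|\Phi(E_k)\|_F^2$ follows from (3.2) and repeated use of (3.1). Finally, $\Phi(E_t)-\Phi(E_{t-1})$ is square integrable and linear in $f_t$ with $\mathcal F_{t-1}$-measurable coefficients, so $\Phi(E_t)$ is a martingale. □

We next evaluate the Gaussian moments.

**Lemma 3.2** *Let $X$ be a fixed matrix with $\vartheta=\|XS\|_F<1$, and let $E$ be either $E_k$ or $SG$. Define*

$$D=\det(I-XE),\qquad Y=\operatorname{adj}(I-XE)-DI=XE\operatorname{adj}(I-XE).$$

*Then $\mathbb ED=1$ and, for all fixed matrices $P$ and $U$ of compatible sizes,*

$$\mathbb E|D|^2\le\frac1{1-\vartheta^2},\qquad \mathbb E\|PYU\|_F^2\le\frac{8\,\|PXS\|_F^2\,\|U\|_F^2}{(1-\vartheta)^3}. \tag{3.3}$$

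**Proof.** Lemma 3.1 gives the mean and reduces the first inequality to the case $E=SG$. Let $s_1,\dots,s_n$ be the singular values of $XS$. By unitary invariance of $G$, the determinant has the same law as

$$\det\big(I-\operatorname{diag}(s_i)\,G\big)=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\det(G_{J,J})\prod_{i\in J}s_i .$$

Distinct monomials in the entries of $G$ are orthogonal. Hence

$$\mathbb E|D|^2=\sum_J|J|!\prod_{i\in J}s_i^2\le\sum_{j\ge0}\Big(\sum_is_i^2\Big)^j=\frac1{1-\vartheta^2}.$$

By summation over rows and columns, it suffices to prove the second inequality for $P=w^*$ and $U=u$, where $w$ and $u$ are vectors. Let $a=\|u\|\,\|w^*XS\|$. For real $\xi$,

$$\det\big(I-(I+\xi uw^*)XE\big)=D-\xi\,w^*Yu,\qquad \|(I+\xi uw^*)XS\|_F\le\vartheta+|\xi|a .$$

Suppose that $|\xi|a\le(1-\vartheta)/2$. Applying the first inequality for $\xi$ and for $-\xi$ and averaging, we find

$$\mathbb E|D|^2+\xi^2\,\mathbb E|w^*Yu|^2\le\frac1{1-(1+\vartheta)^2/4}\le\frac2{1-\vartheta}.$$

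Now take $\xi=(1-\vartheta)/(2a)$, or let $\xi\to\infty$ if $a=0$. □

Our estimates will control quantities of interest after multiplication by

$$D_0=\det(I+A^{-1}E_k).$$

The next lemma removes this factor.

**Lemma 3.3** *Suppose that $\theta_0<1$. Let $\xi\ge0$ be a random variable with $\mathbb E[|D_0|^2\xi^2]\le\mu^2$. Then, with probability at least $1-\theta_0^2-\delta$,*

$$D_0\ne0\qquad\text{and}\qquad \xi\le6\,\delta^{-3/2}\mu .$$

*If the conditional law of each $f_t$ is invariant under multiplication by complex numbers of modulus one, the same holds with probability at least $1-\delta$, with $6\delta^{-3/2}$ replaced by a constant depending only on $\theta_0$ and $\delta$.*

**Proof.** For $0<s<1$, Lemma 3.2 and the Cauchy-Schwarz inequality give

$$1\le\mathbb E|D_0|\le s+\left(\frac{\mathbb P(|D_0|>s)}{1-\theta_0^2}\right)^{1/2}.$$

Thus $\mathbb P(|D_0|>s)\ge1-\theta_0^2-2s$. We take $s=\delta/4$. By Markov's inequality, $|D_0|\xi\le\mu\sqrt{2/\delta}$ with probability at least $1-\delta/2$, and the first statement follows.

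Under the invariance assumption, subharmonicity of $\log|\cdot|$ makes $\log|\det(I+A^{-1}E_t)|$ a submartingale starting at zero. Therefore

$$\mathbb E\log^-|D_0|\le\mathbb E\log^+|D_0|\le(1-\theta_0^2)^{-1/2}.$$

It follows that $\mathbb P(|D_0|\le s)\le(1-\theta_0^2)^{-1/2}/\log(1/s)$, and we choose $s$ to make this at most $\delta/2$. □

All upper bounds below are obtained from Lemma 3.3, so its second statement applies to each of them. It covers the complex Gaussian model in particular.

Without a further assumption, a failure probability of order $\theta_0^2$ is unavoidable. Take $n=1$ and $A=1$, and let $f_1=-1$ with probability $\theta_0^2/(1+\theta_0^2)$ and $f_1=\theta_0^2$ otherwise. Then (2.2) holds with $\Sigma=\theta_0^2$, and in the first event the algorithm makes no progress.

We can now prove the general convergence result.

**Theorem 3.4** *Suppose that (2.2) holds and that $\theta_0<1$. Let $\mathcal U$ be a bounded open set whose boundary $\Gamma$ consists of finitely many disjoint $C^1$ Jordan curves, with $0\notin\mathcal U\cup\Gamma$ and $\Gamma\cap\Omega=\emptyset$. Let $\phi$ be a rational function such that $\phi(0)=1$, $\phi(z)=O(|z|^k)$ at infinity, and all finite poles of $\phi/\chi$ lie in $\mathcal U$. Then, with probability at least $1-\theta_0^2-\delta$,*

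$$\|q_k\|\le\frac3{\delta^{3/2}}\int_\Gamma|\phi(z)|\left(\frac{\|R(z)b\|}{(1-\theta(z))^{3/2}}+\frac{\|b\|}{|z|\,(1-\theta(z))^{1/2}}\right)|dz|. \tag{3.4}$$

**Proof.** Since $zI-\tilde A=(zI-A)(I-R(z)E_k)$, we may define the rational functions

$$D(z)=\det(I-R(z)E_k)=\frac{\det(zI-\tilde A)}{\chi(z)},$$

$$N(z)=\operatorname{adj}(I-R(z)E_k)\,R(z)b=\frac{\operatorname{adj}(zI-\tilde A)\,b}{\chi(z)}=D(z)(zI-\tilde A)^{-1}b.$$

All finite poles of $\phi D$ and $\phi N$ lie in $\mathcal U$, wherever the eigenvalues of $\tilde A$ may be. Because $D(\infty)=1$, we can write

$$\phi D=p+s,$$

where $p$ is a polynomial of degree at most $k$ and $s(z)=O(1/|z|)$.

We integrate $\phi N$ over $\Gamma$, positively oriented, and move the contour to a large circle. There the term $s(z)(zI-\tilde A)^{-1}b=O(|z|^{-2})$ contributes nothing, so that

$$p(\tilde A)b=\frac1{2\pi\mathrm i}\int_\Gamma\phi(z)N(z)\,dz. \tag{3.5}$$

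The residues of $s(z)/z$ sum to zero, and $p(z)/z$ is holomorphic on $\mathcal U\cup\Gamma$. Hence

$$s(0)=-\frac1{2\pi\mathrm i}\int_\Gamma\frac{\phi(z)D(z)}z\,dz. \tag{3.6}$$

By (2.1), $|p(0)|\,\|q_k\|\le\|p(\tilde A)b\|$ and $\|q_k\|\le\|b\|$. Since $D_0=p(0)+s(0)$, relations (3.5) and (3.6) give

$$|D_0|\,\|q_k\|\le\frac1{2\pi}\int_\Gamma|\phi(z)|\left(\|N(z)\|+\frac{\|b\|\,|D(z)|}{|z|}\right)|dz|. \tag{3.7}$$

For $z\in\Gamma$ and $\theta=\theta(z)$, Lemma 3.2 with $X=R(z)$ shows that $(\mathbb E|D(z)|^2)^{1/2}\le(1-\theta)^{-1/2}$ and

$$(\mathbb E\|N(z)\|^2)^{1/2}\le\left(\frac1{(1-\theta)^{1/2}}+\frac{\sqrt8\,\theta}{(1-\theta)^{3/2}}\right)\|R(z)b\|\le\frac{3\,\|R(z)b\|}{(1-\theta)^{3/2}}.$$

We insert these bounds in (3.7) by Minkowski's inequality and apply Lemma 3.3 with $\xi=\|q_k\|$. The result follows because $18/(2\pi)<3$. □

If $\mathcal U$ contains the spectrum, any residual polynomial of degree at most $k$ is admissible, and (3.4) bounds $\|q_k\|$ by a multiple of $\varepsilon_k(\Gamma)$ that does not depend on $k$.

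One may also leave some eigenvalues outside $\mathcal U$ and let $\phi$ vanish at them, with their algebraic multiplicities. These zeros are placed at the eigenvalues of $A$, although the errors move the eigenvalues seen by the algorithm. The usual superlinear bounds, obtained by deflating outlying eigenvalues, thus remain available.

We now derive a bound that requires no knowledge of $\Omega$. Let $W=\{u^*Au:\|u\|=1\}$ be the field of values of $A$, and let $d(z)$ be the distance from $z$ to $W$. Define

$$\mathcal W=\{\,t\zeta:\ \zeta\in W,\ (1-\theta_0)^2\le t\le(1+\theta_0)^2\,\}. \tag{3.8}$$

This set is compact and convex. If $0\notin W$ and $\theta_0<1$, it excludes the origin and subtends the same angle there as $W$. Put

$$B(z)=R(z)S,\qquad B_0=A^{-1}S,\qquad h(z)=z\,\big(1+\operatorname{tr}(B_0^*B(z))\big).$$

The function $h$ is rational, with $h(0)=0$, $h'(0)=1-\theta_0^2$ and $h(z)=z+O(1)$ at infinity.

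**Lemma 3.5** *Suppose that $\theta_0<1$. If $z\notin\Omega$ and $\hat z$ is the point of $W$ nearest to $z$, then*

$$h(z)-(1-\theta(z)^2)(z-\hat z)\in\mathcal W\qquad\text{and}\qquad|h(z)|\le2|z|. \tag{3.9}$$

*Moreover, $h$ maps the open set $\mathcal O=\{z\notin\Omega:h(z)\notin\mathcal W\}$ conformally and bijectively onto $\mathbb C\setminus\mathcal W$.*

**Proof.** The bound on $|h(z)|$ is the Cauchy-Schwarz inequality. Write $B=B(z)$ and $\theta=\theta(z)$. From $AR(z)+I=zR(z)$ we obtain $A(B+B_0)=zB$, and therefore

$$h(z)=(1-\theta^2)z+\operatorname{tr}\big((B+B_0)^*A(B+B_0)\big).$$

As $W$ is convex, the trace equals $s^2\zeta$ for some $\zeta\in W$, where $s=\|B+B_0\|_F$ satisfies $|s-\theta|\le\theta_0$. The first expression in (3.9) is thus

$$(1-\theta^2)\hat z+s^2\zeta\in(1-\theta^2+s^2)\,W .$$

The planar vector $(\sqrt{1-\theta^2},s)$ is within distance $\theta_0$ of the unit vector $(\sqrt{1-\theta^2},\theta)$. Its squared length consequently lies between $(1-\theta_0)^2$ and $(1+\theta_0)^2$, which proves (3.9).

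Suppose now that $z_j\in\mathcal O$ and $h(z_j)\to\zeta\notin\mathcal W$. The sequence $z_j$ is bounded, and by (3.9) the numbers $(1-\theta(z_j)^2)\,d(z_j)$ are bounded away from zero. Every limit point therefore satisfies $d>0$ and $\theta<1$, and so belongs to $\mathcal O$.

Hence $h:\mathcal O\to\mathbb C\setminus\mathcal W$ is proper. Since its target is connected, it takes each value the same number of times, counted with multiplicity. For large $|\zeta|$ this number is one, because preimages satisfy $|z|\ge|\zeta|/2$ and $h$ is univalent near infinity. □

**Theorem 3.6** *Suppose that (2.2) holds, that $0\notin W$ and that $\theta_0<1$. Then, with probability at least $1-\theta_0^2-\delta$,*

$$\|q_k\|\le\frac{C\,k^3}{\delta^{3/2}(1-\theta_0)}\,\varepsilon_k(\mathcal W)\,\|b\|, \tag{3.10}$$

*where $C$ is an absolute constant. In particular, (1.3) holds when $A$ is Hermitian positive definite.*

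**Proof.** Let $w$ be the diameter of $\mathcal W$. If $w=0$, then $A$ is a multiple of the identity, $\Sigma=0$ and $q_k=0$. We therefore assume that $w>0$, and put $\epsilon=w/k^2$.

Let $T$ be a polynomial attaining $\varepsilon_k(\mathcal W)$. Each point of $\mathcal W$ is the endpoint of a segment in $\mathcal W$ of length at least $w/2$. Markov's polynomial inequality on that segment gives $|T^{(j)}|\le(4/\epsilon)^j\varepsilon_k(\mathcal W)$ on $\mathcal W$. By Taylor's formula,

$$|T(\zeta)|\le\exp\big(4\operatorname{dist}(\zeta,\mathcal W)/\epsilon\big)\,\varepsilon_k(\mathcal W)\qquad(\zeta\in\mathbb C). \tag{3.11}$$

If $\operatorname{dist}(0,\mathcal W)<2\epsilon$, then $\varepsilon_k(\mathcal W)\ge e^{-8}$, and (3.10) follows from $\|q_k\|\le\|b\|$. We may thus assume that $\operatorname{dist}(0,\mathcal W)\ge2\epsilon$.

Let $\mathcal C$ be the curve at distance $\epsilon$ from $\mathcal W$. It is a convex $C^1$ curve of length at most $3\pi w$. By Lemma 3.5, its preimage $\Gamma$ in $\mathcal O$ is a $C^1$ Jordan curve, whose exterior is the preimage of the exterior of $\mathcal C$. This exterior contains the origin and no eigenvalue of $A$. Theorem 3.4 therefore applies to the interior of $\Gamma$ and to

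$$\phi(z)=T(h(z))\,\frac{h'(z)}{h'(0)} .$$

The change of variable $\zeta=h(z)$ and (3.11) give

$$\int_\Gamma|\phi(z)|\,|dz|=\frac1{1-\theta_0^2}\int_{\mathcal C}|T(\zeta)|\,|d\zeta|\le\frac{3\pi e^4\,w}{1-\theta_0^2}\,\varepsilon_k(\mathcal W). \tag{3.12}$$

It remains to bound the other factor in (3.4). For $z\in\Gamma$, relation (3.9) implies that

$$\epsilon\le(1-\theta(z)^2)\,d(z)\le\epsilon+w\le2w,\qquad |z|\ge\tfrac12|h(z)|\ge\tfrac12\epsilon. \tag{3.13}$$

We claim that $d(z)\le3w$. Let $r$ be the numerical radius of $A$. Then $w\ge4\theta_0r$ by (3.8), so that $\|S\|_F\le\|A\|\theta_0\le2r\theta_0\le w/2$. If $d(z)\ge w$, the standard bound $\|R(z)\|\le1/d(z)$ gives $\theta(z)\le1/2$, and (3.13) yields $d(z)\le8w/3$. This proves the claim.

Since $1-\theta(z)\ge\epsilon/(2d(z))$ by (3.13), we conclude that

$$\frac{\|R(z)\|}{(1-\theta(z))^{3/2}}+\frac1{|z|(1-\theta(z))^{1/2}}\le\frac{2^{5/2}\,d(z)^{1/2}}{\epsilon^{3/2}}\le\frac{10\,k^3}{w}.$$

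Together with (3.4) and (3.12), this proves (3.10).

In the Hermitian positive definite case, $\mathcal W$ is the interval $[(1-\theta_0)^2\lambda_{\min},(1+\theta_0)^2\lambda_{\max}]$, and (1.3) follows from the Chebyshev bound on $\varepsilon_k(\mathcal W)$. □

Up to the factor in front, (3.10) is the field-of-values bound for exact GMRES (Eiermann, 1993, Beckermann, 2005), with $W$ replaced by $\mathcal W$.

We finally relate the computed residual to the true residual and to the error. No assumption on the field of values is needed here.

**Theorem 3.7** *Suppose that (2.2) holds and that $\theta_0<1$. Let $P$ be a fixed matrix with $n$ columns. Then, with probability at least $1-\theta_0^2-\delta$,*

$$\|P(x_*-x_k-A^{-1}q_k)\|\le\frac{25\,\|PA^{-1}S\|_F}{[\delta(1-\theta_0)]^{3/2}}\Big(\|x_*\|+\sqrt k\,\|A^{-1}q_k\|\Big). \tag{3.14}$$

**Proof.** Let $X=-A^{-1}$ and $\nu=\|PXS\|_F$, and define $Y$ as in Lemma 3.2 with $E=E_k$. We have $(I-XE_k)x_k=x_*-A^{-1}q_k$. When $D_0\ne0$, it follows that

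$$x_*-x_k-A^{-1}q_k=-XE_kx_k=-D_0^{-1}\,Y(x_*-A^{-1}q_k). \tag{3.15}$$

Lemma 3.2 gives $\mathbb E\|PYx_*\|^2\le8\nu^2\|x_*\|^2/(1-\theta_0)^3$. The vector $q_k$ is random, so for the second term we bound $\|PY\|_F$ instead.

Since $Y=\operatorname{adj}(I-XE_k)XE_k$,

$$\|PY\|_F^2\le\sum_{t=1}^k\|P\operatorname{adj}(I-XE_k)Xf_t\|^2 .$$

Fix $t$. Conditionally on $\mathcal F_t$, the vector $f_t$ is fixed. By (3.2) and (3.1), replacing $E_k$ with $\hat E_t$ can therefore only increase the mean of the $t$-th term. The identity $\operatorname{adj}(M-av^*)\,a=\operatorname{adj}(M)\,a$ then allows us to replace $\hat E_t$ with $\check E_t$. Given $\mathcal F_{t-1}$, this last matrix is independent of $f_t$. Using (2.2), and then (3.1) again, we obtain

$$\mathbb E\|P\operatorname{adj}(I-XE_k)Xf_t\|^2\le\mathbb E\|P\operatorname{adj}(I-X\check E_t)XS\|_F^2\le\mathbb E\|P\operatorname{adj}(I-XSG)XS\|_F^2 .$$

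By (3.3), the square root of the right-hand side is at most

$$\frac\nu{(1-\theta_0)^{1/2}}+\frac{\sqrt8\,\nu\theta_0}{(1-\theta_0)^{3/2}}\le\frac{3\nu}{(1-\theta_0)^{3/2}}.$$

Define $\xi\ge0$ by

$$|D_0|^2\xi^2=\frac{\|PYx_*\|^2}{\|x_*\|^2}+\frac{\|PY\|_F^2}k$$

when $D_0\ne0$, and put $\xi=0$ otherwise. We have shown that $\mathbb E[|D_0|^2\xi^2]\le17\nu^2/(1-\theta_0)^3$. Lemma 3.3 and (3.15) give (3.14), because $6\sqrt{17}<25$. □

The choice $P=A$ bounds the residual gap $\|r_k-q_k\|$. Once $q_k$ is small, this gap is at most a multiple of $(\operatorname{tr}\Sigma)^{1/2}\|x_*\|$, with no accumulation over the iterations. The choice $P=I$ shows that the relative error is then at most a multiple of $\theta_0$. In both cases the multiple depends only on $\delta$ and $1-\theta_0$.

## 4 Sharpness of the bounds

We now turn to the Gaussian model. GMRES terminates after at most $n$ steps, so a lower bound can only hold while $k$ is small compared with some measure of the dimension. We use the stable rank

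$$\operatorname{sr}(z)=\frac{\|R(z)S\|_F^2}{\|R(z)S\|^2},$$

which counts the directions over which $R(z)f_t$ is spread. We need the following standard fact (see Vershynin, 2018, for the tools used in its proof).

**Lemma 4.1** *There is an absolute constant $C$ with the following property. Let $G_k$ be a real or complex $n\times k$ standard Gaussian matrix, let $0<\eta\le1$, and let $B$ satisfy $\|B\|_F^2\ge C\eta^{-2}(k+\log(1/\delta))\|B\|^2$. Then, with probability at least $1-\delta$,*

$$(1-\eta)\|B\|_F\|y\|\le\|BG_ky\|\le(1+\eta)\|B\|_F\|y\|\qquad\text{for all }y\in\mathbb C^k .$$

**Proof.** We may assume that $\|B\|_F=1$. For a fixed unit vector $y$, the variable $\|BG_ky\|$ has second moment one and is a $\|B\|$-Lipschitz function of $G_k$. By Gaussian concentration, its square differs from one by more than $\eta/2$ with probability at most $2\exp(-c\eta^2/\|B\|^2)$. A union bound over a $\frac14$-net of the unit sphere with at most $9^{2k}$ points gives $\|G_k^*B^*BG_k-I\|\le\eta$. □

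**Theorem 4.2** *Assume the Gaussian model and let $0<\eta\le1$. Let $Z$ be a nonempty compact set, disjoint from $\sigma(A)$, on which*

$$\theta(z)\ge1+\eta\qquad\text{and}\qquad\operatorname{sr}(z)\ge C\eta^{-2}\big(k+\log(1/\delta)\big), \tag{4.1}$$

*where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\delta$,*

$$\|q_k\|\ge\frac\eta8\,\varepsilon_k(Z)\,\min_{z\in Z}\frac{\|R(z)b\|}{\|R(z)\|}. \tag{4.2}$$

*If (4.1) holds at $z=0$, then, with probability at least $1-\delta$,*

$$\|A^{-1}q_k\|\ge\frac\eta8\,\|x_*\|. \tag{4.3}$$

**Proof.** There is a subset $Z'\subseteq Z$ of at most $2k+1$ points with $\varepsilon_k(Z')=\varepsilon_k(Z)$ (Rivlin and Shapiro, 1961). Let $F=[f_1,\dots,f_k]$. For $z\in Z'$, let $\Pi_z$ be the orthogonal projector onto the complement of $R(z)b$. We have

$$\|\Pi_zR(z)S\|_F^2\ge\theta(z)^2\big(1-1/\operatorname{sr}(z)\big).$$

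Apply Lemma 4.1 to $R(z)S$ and to $\Pi_zR(z)S$, and take a union bound over $Z'$. If $C$ is large enough, then with probability at least $1-\delta$,

$$(1-\tfrac\eta4)\,\theta(z)\|y\|\le\|\Pi_zR(z)Fy\|\le\|R(z)Fy\|\le(1+\tfrac\eta4)\,\theta(z)\|y\| \tag{4.4}$$

for all $z\in Z'$ and all $y$.

Write $q_k=p(\tilde A)b$ with $\deg p\le k$ and $p(0)=1$, and fix $z\in Z'$. Polynomial division gives $q_k=p(z)b-(zI-\tilde A)u$ for some $u$ in the range of $V_k$. With $y=V_k^*u$, we have $\|y\|=\|u\|$ and

$$R(z)q_k=p(z)R(z)b-u+R(z)Fy. \tag{4.5}$$

Let $\Delta=\|R(z)q_k\|$ and $\theta=\theta(z)$. Applying $\Pi_z$ to (4.5) and using (4.4), we find

$$\big((1-\tfrac\eta4)\theta-1\big)\|y\|\le\Delta .$$

Returning to (4.5), we deduce that

$$|p(z)|\,\|R(z)b\|\le\Delta+\big(1+(1+\tfrac\eta4)\theta\big)\|y\|\le\frac{2\Delta}{1-\eta/4-1/\theta}\le\frac{8\Delta}\eta,$$

where the last step uses $1-1/\theta\ge\eta/2$. Some $z\in Z'$ satisfies $|p(z)|\ge\varepsilon_k(Z)$, which gives (4.2). The choice $Z=\{0\}$ gives (4.3). □

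Theorem 3.6 and (4.3) identify $\theta_0=1$ as the threshold between convergence and stagnation when $0\notin W$ and $\operatorname{sr}(0)$ is large compared with $k$.

To compare the rates, consider the *$N$-fold replica* of the problem, with matrix $I_N\otimes A$, covariance $N^{-1}I_N\otimes\Sigma$ and an arbitrary nonzero right-hand side. Replication leaves $\theta$ and $\Omega$ unchanged and multiplies $\operatorname{sr}(z)$ by $N$. The original problem is the case $N=1$.

**Corollary 4.3** *Suppose that $\Sigma$ is positive definite and that $\theta_0<1$. There is a constant $C_1$, depending only on $A$ and $\Sigma$, such that every $N$-fold replica has the following properties.*

*(i) Under (2.2), with probability at least $1-\theta_0^2-\delta$,*

$$\|q_k\|\le C_1\,\delta^{-3/2}k^{3/2}\,\varepsilon_k(\Omega)\,\|b\| .$$

*(ii) In the Gaussian model with $N\ge C_1k^2(k+\log(1/\delta))$, with probability at least $1-\delta$,*

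$$\|q_k\|\ge(C_1k)^{-1}\,\varepsilon_k(\Omega)\,\|b\| .$$

**Proof.** Since $\Sigma$ is positive definite, $\theta$ tends to infinity at the eigenvalues. Put $\Omega_s=\sigma(A)\cup\{\theta\ge s\}$. For $\deg p\le k$, the function $|p|\,\theta^k$ is subharmonic and bounded outside $\Omega_{s'}$. The maximum principle bounds it there by $(s')^k\max_{\Omega_{s'}}|p|$. Hence

$$\varepsilon_k(\Omega_s)\le(s'/s)^k\,\varepsilon_k(\Omega_{s'})\qquad(0<s<s'). \tag{4.6}$$

For (i), choose a regular value $s$ of $\theta$ with

$$\frac{1-\theta_0}{4k}\le1-s\le\frac{1-\theta_0}{2k}.$$

Apply Theorem 3.4 to $\mathcal U=\sigma(A)\cup\{\theta>s\}$ and to a polynomial attaining $\varepsilon_k(\Omega_s)$. By (4.6), $\varepsilon_k(\Omega_s)\le2\varepsilon_k(\Omega)$. The contour lies in the fixed compact set $\{(1+\theta_0)/2\le\theta\le1\}$, on which $\|R(z)\|$ and $1/|z|$ are bounded. It also lies on a real algebraic curve of degree at most $2n$, so its length is bounded by Crofton's formula. This proves (i).

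For (ii), apply Theorem 4.2 with $\eta=1/k$ and $Z=\{\theta=1+1/k\}$. The maximum modulus principle and (4.6) give $\varepsilon_k(Z)=\varepsilon_k(\Omega_{1+1/k})\ge\varepsilon_k(\Omega)/e$. The condition number of $zI-A$ is bounded on $\{1\le\theta\le2\}$, and (ii) follows. □

For $A=I$, the set $\Omega$ is the disc of centre $1$ and radius $\theta_0$, and $\varepsilon_k(\Omega)=\theta_0^k$. The convergence factor in (1.3) is then also $\theta_0$, so the factor multiplying $\kappa$ in (1.3) cannot be reduced uniformly in $\kappa$.

For a fixed number of iterations and widely spread errors, the whole convergence curve can be computed. The recursion below corresponds to a resolvent correlation formula derived by diagrammatic methods in Ahmadian, Fumarola and Miller (2015).

**Theorem 4.4** *Assume the Gaussian model, with $\|A\|\le1$, $\|b\|=1$ and $\operatorname{tr}\Sigma=\tau^2\in(0,1]$. Define $M=(m_{ij})_{0\le i,j\le k}$ recursively by*

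$$m_{ij}=b^*(A^*)^iA^jb+\sum_{l=0}^{i-1}\sum_{l'=0}^{j-1}\operatorname{tr}\big((A^*)^{i-1-l}A^{j-1-l'}\Sigma\big)\,m_{ll'} . \tag{4.7}$$

*There is a constant $C_2$, depending only on $k$, $\tau$ and $\delta$, such that, if $\|\Sigma\|\le1/C_2$, then $M$ is positive definite and, with probability at least $1-\delta$,*

$$\Big|\,\|q_k\|^2-\frac1{(M^{-1})_{00}}\Big|\le C_2\|\Sigma\|^{1/2}.$$

**Proof.** For $0\le i,j\le k$ and $1\le s,t\le k$, consider the variables

$$f_s^*(A^*)^iA^jf_t-\delta_{st}\operatorname{tr}\big((A^*)^iA^j\Sigma\big),\qquad f_t^*(A^*)^iA^jb,\qquad f_t^*Av_t,\qquad f_t^*v_s\ \ (s\le t),$$

where $\delta_{st}$ is the Kronecker symbol. Each has mean zero and variance at most $2\|\Sigma\|$. With probability at least $1-\delta$, they are therefore all $O(\|\Sigma\|^{1/2})$, with constants depending only on $k$, $\tau$ and $\delta$. We work on this event.

Let $u_j=\tilde A^jb$ and $F=[f_1,\dots,f_k]$. Then

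$$u_j=A^jb+\sum_{l<j}A^{j-1-l}FV_k^*u_l ,$$

and $u_l$ lies in the range of $V_k$ for $l<k$. The inner products $u_i^*u_j$ thus satisfy (4.7) up to $O(\|\Sigma\|^{1/2})$. By induction, their Gram matrix equals $M+O(\|\Sigma\|^{1/2})$.

Furthermore,

$$H_{t+1,t}\|f_t\|\ge|f_t^*Q_t(Av_t+f_t)|=\tau^2+O(\|\Sigma\|^{1/2}).$$

For small $\|\Sigma\|$, the loop therefore does not end early and $H_{t+1,t}\ge\tau/2$. The Gram matrix has bounded entries and determinant at least $(\tau/2)^{k(k+1)}$, so its inverse is bounded. By (2.1), the leading entry of this inverse is $\|q_k\|^{-2}$, and the result follows. □

For $A=I$ this gives $\|q_k\|^{-2}\approx\sum_{j=0}^k\tau^{-2j}$, the curve found by Chen, Greenbaum and Trogdon (2025).

## 5 Illustrations

Our first example concerns errors with no preferred direction, for which $\Sigma=\tau^2\|A\|^2I/n$. The condition $\theta_0<1$ becomes

$$\tau<\frac{\sqrt n}{\|A\|\,\|A^{-1}\|_F}. \tag{5.1}$$

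For positive definite $A$, a single adversarial error of relative size $1/\kappa$ can stop the algorithm: take for $b$ an eigenvector of the smallest eigenvalue, and let $f_1=-Av_1$. The right-hand side of (5.1) lies between $1/\kappa$ and $\sqrt n/\kappa$. For the standard finite-difference Dirichlet Laplacian on a square or a cube, $\|A^{-1}\|_F$ is of the order of $\|A^{-1}\|$. The admissible $\tau$ is then of order $n^{-1/2}$ instead of $n^{-1}$ in two dimensions, and $n^{-1/6}$ instead of $n^{-2/3}$ in three.

Our second example has a tolerance that does not depend on the conditioning. Let $A$ and $b$ be real, with $A$ symmetric positive definite. Before each product, round the entries of $v_t$ independently and without bias to adjacent multiples of $n^{-1/2}$, and multiply the rounded vector $v_t+g_t$ exactly. The covariance of $g_t$ is at most $I/(4n)$, and $f_t=Ag_t$. Hence (2.2) holds with $\Sigma=A^2/(4n)$ and $\theta_0=1/2$, and (1.3) holds with $\tilde\kappa=9\kappa$ and probability at least $3/4-\delta$. If the iterate is assembled from the rounded vectors, as in flexible GMRES (Saad, 1993), then $q_k$ is its true residual.

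We finally return to (1.1), with $L=K$, $\gamma>0$, $b=K^Tc$ and $\kappa_0=\|K\|^2/\gamma$. Say that the product of a matrix $J$ with $p$ rows by a vector $u$ has *level* $\tau$ if its error is conditionally unbiased, with covariance at most $\tau^2\|J\|^2\|u\|^2I_p/p$. This is a random version of the backward-error model of Gratton, Toint and Tshimanga Ilunga (2009). It contains the corresponding forward-error model, in which $\|Ju\|$ replaces $\|J\|\|u\|$. Let $\tau_L$ and $\tau_T$ be the levels of the products by $L$ and $K^T$, and let $g_L$ and $g_T$ be their errors.

Three solvers are instances of Algorithm 2.1:

- full-space GMRES;
- the range-space method RSGMR of those authors, provided that only its product by $L$ is inexact, so that its inner products are exact;
- GMRES on the $m\times m$ system $(\gamma I_m+LK^T)\hat x=c$, followed by one accurate product $x=K^T\hat x$.

The covariances of two successive product errors add, because the second is conditionally unbiased. Using $\sigma^2/(\gamma+\sigma^2)^2\le1/(4\gamma)$ for each singular value $\sigma$ of $K$, we obtain Table 5.1.

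| Solver | Error $f_t$ | Upper bound on $\theta_0^2$ |
|---|---|---|
| GMRES in $\mathbb R^n$ | $K^Tg_L+g_T$ | $\frac14\tau_L^2\kappa_0+(1+\tau_L^2)\,\tau_T^2\kappa_0^2$ |
| RSGMR, only $L$ inexact | $K^Tg_L$ | $\frac14\tau_L^2\kappa_0$ |
| GMRES in $\mathbb R^m$ | $Lg_T+g_L$ | $\frac m{4n}\tau_T^2\kappa_0+(1+\tau_T^2)\,\tau_L^2\kappa_0^2$ |

Table 5.1: The parameter $\theta_0$ for three solvers of (1.1) with $L=K$

Whenever the tabulated quantity is below one, (1.3) and (3.14) apply to the system being solved. In the last row, the error in the adjoint product is discounted by the factor $m/n$, because $L$ annihilates most of it. With $n=10^8$, $m=10^5$ and $\kappa_0=10^4$, the sizes quoted by those authors, adjoint errors of ten percent contribute at most $0.025$ to $\theta_0^2$ through the first term.

Their worst-case analysis suggested that separate tolerances for the different products bring little benefit. For random errors, the tolerances can differ widely. Consider the third solver with $KK^T=\gamma I_m$, and with Gaussian errors of maximal covariance in only one of the two products. Then $\theta_0=1$ corresponds to $\tau_L=2$ for the product by $L$, but to $\tau_T=2\sqrt{n/m}$ for the product by $K^T$. By Theorems 3.6 and 4.2, both thresholds are sharp as long as $k$ is small compared with $m$.

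## 6 Conclusions and perspectives

We have given an a priori convergence theory for GMRES with conditionally unbiased product errors of bounded covariance. When $\theta_0=\|A^{-1}\Sigma^{1/2}\|_F<1$, the rate is controlled by a level set of the resolvent in a weighted Frobenius norm, with probability at least $1-\theta_0^2-\delta$. If the field of values excludes the origin, the errors merely stretch it radially. For Gaussian errors of sufficiently large stable rank, both the threshold and the rate given by the level set are exact.

The analysis does not cover biased errors. It also relies on exact orthogonalization, and hence excludes range-space methods whose inner products are themselves computed with inexact products, as well as short recurrences such as conjugate gradients. When the stable rank is small, our upper bounds remain valid but we have no matching lower bound. Finally, we have not tried to optimize the polynomial factors in $k$.
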